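# Wolfe Step Lengths with Inverse Retraction: A Sharp Łojasiewicz Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** The Riemannian conjugate gradient (CG) methods of Zhu and Sato move along a forward retraction and test the curvature condition with the inverse of a backward retraction. We determine when this line search has a solution. Each pair of retractions has an alignment order $p$, which measures how nearly the inverse retraction is tangent to the search curve. Near a minimizer with Łojasiewicz exponent less than $(2p+1)/(2p+2)$, the periodically restarted methods always find a step and converge. This threshold is sharp for every pair of finite order in dimension at least three: at the critical exponent, the first line search can be unsolvable arbitrarily close to a unique global minimizer. The thresholds of the standard pairs on the Stiefel and fixed-rank manifolds are $3/4$ and $5/6$, and breakdown already occurs for a linear least-squares problem on the Stiefel manifold. We also characterize the pairs that work for all objective functions, and construct one on every closed submanifold of a Euclidean space.

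**Keywords:** Riemannian optimization, conjugate gradient method, inverse retraction, Wolfe conditions, Łojasiewicz inequality, Stiefel manifold

## 1 Introduction

Consider the problem

$$\min\ f(x)\ \text{ s.t. }\ x\in\mathcal M, \tag{1}$$

where $\mathcal M$ is a Riemannian manifold. CG methods for (1) must carry the previous search direction to the new tangent space, and their convergence proofs use the carried direction in the second Wolfe condition. For the differentiated retraction, this condition concerns the derivative of a function of one variable, and the mean value theorem supplies a step length. Sato and Iwai [9] pointed out that existence is unclear for other vector transports.

Zhu and Sato [12] replaced vector transport by the inverse of a second, freely chosen retraction and modified the Wolfe conditions accordingly. Their existence result [12, Proposition 2] assumes sufficiently large normal neighborhoods and regularity of an implicitly defined auxiliary function. Sato's general framework [8] refers to their work for existence. In quasi-Newton methods, Huang, Gallivan, and Absil [5] impose a locking condition that makes the transported direction tangent to the search curve. To our knowledge, it has not been asked which objective functions a given pair of retractions can handle.

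Short steps do not settle this question. The inverse retraction approaches the velocity of the search curve as the step shrinks, but their difference is multiplied by the gradient across the curve. In a flat valley, this gradient can be much larger than the slope along the curve.

This paper has three contributions. First, we give a necessary and sufficient condition for step lengths to exist for all objective functions (Theorem 1). Second, as our main result, we find the exact degeneracy of a minimizer that a pair of retractions tolerates (Theorems 2 and 3). Third, we compute this threshold for the standard pairs and show that the inverse orthographic retraction has a canonical forward partner for which the line search never fails (Theorem 4).

Section 2 recalls the algorithm, and Section 3 introduces the alignment order. Existence and nonexistence of step lengths are proved in Section 4. Practical retractions are treated in Section 5, and Section 6 concludes the paper.

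## 2 Notation and preliminaries

### 2.1 Notation

Smooth means $C^\infty$. We write $\nabla f$ for the Riemannian gradient and $\mathrm df$ for the differential, and we omit base points from inner products and norms. If $\mathcal M$ is a submanifold of a Euclidean space, it carries the induced metric, $P_x$ is the orthogonal projection onto $T_x\mathcal M$, and $\mathrm{II}$ is the second fundamental form.

### 2.2 Preliminaries

A retraction [2] is a smooth map $R:T\mathcal M\to\mathcal M$ with $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. Except in Theorems 1 and 4, it suffices that $R$ be defined near the zero section.

Fix a forward retraction $R^{\rm fw}$ and a backward retraction $R^{\rm bw}$. The inverse $(R^{\rm bw}_y)^{-1}(x)$ is smooth on an open neighborhood of the diagonal. When it has a formula valid on a larger set, we use that formula, as in [12]. For a unit vector $\xi\in T_x\mathcal M$, define

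$$\gamma(t)=R^{\rm fw}_x(t\xi),\qquad \eta(t)=-t^{-1}\big(R^{\rm bw}_{\gamma(t)}\big)^{-1}(x),$$

$$\phi(t)=f(\gamma(t)),\qquad \psi(t)=\langle\nabla f(\gamma(t)),\eta(t)\rangle,\qquad \sigma=-\langle\nabla f(x),\xi\rangle .$$

Let $0<c_1<c_2<1$ and $\sigma>0$. We call $t>0$ a *Wolfe step* if $\eta(t)$ is defined and

$$\phi(t)\le\phi(0)-c_1\sigma t, \tag{2}$$

$$\psi(t)\ge-c_2\sigma. \tag{3}$$

It is a *strong Wolfe step* if, in addition, $\psi(t)\le c_2\sigma$.

Algorithm 1 is the method of [12], with an optional restart period $N$. Its Fletcher–Reeves (FR) version accepts strong Wolfe steps and requires $c_2<1/2$. Its Dai–Yuan (DY) version accepts Wolfe steps with $\psi(t)\le c_3\sigma$, where $c_3>c_2$. Thus both versions accept all strong Wolfe steps, and both accept only Wolfe steps.

**Algorithm 1: RCG with inverse retraction [12]**

Choose $x_0\in\mathcal M$ and $N\in\{1,2,\dots,\infty\}$. Write $g_k=\nabla f(x_k)$ and set $\xi_0=-g_0$. For $k=0,1,\dots$, as long as $g_k\neq0$:

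1. Find an acceptable step $t_k$ for $x=x_k$ and $\xi=\xi_k/\|\xi_k\|$.
2. Set $x_{k+1}=\gamma(t_k)$, $\eta_k=\|\xi_k\|\eta(t_k)$, and $s_k=\min\{1,\|\xi_k\|/\|\eta_k\|\}$.
3. Set $\xi_{k+1}=-g_{k+1}+\beta_ks_k\eta_k$. Here $\beta_k=0$ if $N$ is finite and divides $k+1$. Otherwise $\beta_k$ is
$$\beta_k^{\rm FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2}\qquad\text{or}\qquad\beta_k^{\rm DY}=\frac{\|g_{k+1}\|^2}{s_k\langle g_{k+1},\eta_k\rangle-\langle g_k,\xi_k\rangle}.$$

We say that the algorithm is *well-defined* if Step 1 is always solvable, whichever acceptable steps were chosen earlier. Let $\sigma_k=-\langle g_k,\xi_k\rangle/\|\xi_k\|$. The following estimate combines Lemmas 6 and 7 with inequalities (42) and (45) of [12]. Their derivation uses only the update formulae and the step conditions.

**Lemma 1** [12] *Suppose that $x_0,\dots,x_k$ have been generated and $g_k\ne0$. Let $j\le k$ be the last restart index, with $j=0$ if there has been none. Then $\sigma_k>0$ and*

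$$\sigma_k^{-2}\le C_0\sum_{i=j}^k\|g_i\|^{-2}, \tag{4}$$

*where $C_0=(1-c_2^2)/(1-2c_2)^2$ for FR and $C_0=1$ for DY.*

Finally, $f$ has *Łojasiewicz exponent* $\theta\in[1/2,1)$ at a local minimizer $x_*$ if, for some $\kappa>0$ and all $x$ near $x_*$,

$$\|\nabla f(x)\|\ge\kappa\,\Delta(x)^\theta,\qquad \Delta(x):=f(x)-f(x_*). \tag{5}$$

If (5) holds for one exponent, it holds for every larger one.

## 3 Alignment of forward and backward retractions

We first compare $\eta$ with the velocity $\dot\gamma$. Let $a^{\rm fw}(\xi)$ and $a^{\rm bw}(\xi)$ be the covariant accelerations of $R^{\rm fw}_x(t\xi)$ and $R^{\rm bw}_x(t\xi)$ at $t=0$. Both are quadratic in $\xi$.

**Lemma 2** *The vector $\eta(t)$ extends to $t=0$ smoothly in $(x,\xi,t)$, with $\eta(0)=\xi$. In local coordinates,*

$$\eta(t)-\dot\gamma(t)=\tfrac t2\big(a^{\rm bw}(\xi)-a^{\rm fw}(\xi)\big)+O(t^2). \tag{6}$$

**Proof** In coordinates, $(R^{\rm bw}_y)^{-1}(x)=B(y,x)(x-y)$ for a smooth matrix $B$ with $B(x,x)=I$. Since $(\gamma(t)-x)/t$ is smooth and equals $\xi$ at $t=0$, the first claim follows. In normal coordinates at $x$, we have $\gamma(t)=t\xi+\frac{t^2}2a^{\rm fw}(\xi)+O(t^3)$ and

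$$\big(R^{\rm bw}_{\gamma(t)}\big)^{-1}(x)=-\gamma(t)-\tfrac{t^2}2a^{\rm bw}(\xi)+O(t^3).$$

These expansions give (6). □

Wherever $\dot\gamma(t)\ne0$, write

$$\eta(t)=\lambda(t)\dot\gamma(t)+\nu(t),\qquad\nu(t)\perp\dot\gamma(t).$$

Then $\lambda(0)=1$, $\nu(0)=0$, and

$$\psi=\lambda\phi'+\langle\nabla f(\gamma),\nu\rangle. \tag{7}$$

**Definition 1** *The alignment order of $(R^{\rm fw},R^{\rm bw})$ is the largest integer $p\ge1$ such that $\|\nu(t)\|=O(t^p)$ for every $x\in\mathcal M$ and every unit $\xi\in T_x\mathcal M$. If there is no largest integer, we set $p=\infty$. The critical exponent of the pair is*

$$\theta_p=\frac{2p+1}{2p+2},\qquad\theta_\infty=1 .$$

By Taylor's theorem, $t^{-q}\nu(t)$ is smooth in $(x,\xi,t)$ for each integer $q\le p$. The bounds in Definition 1 are therefore uniform for $x$ in a compact set.

The next lemma is a form of Zoutendijk's argument [7]. It shows that solvability of the line search is the only obstacle to convergence on a compact set.

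**Lemma 3** *Let $f$ be $C^2$ and let $\mathcal K\subset\mathcal M$ be compact. There is $c_0>0$ such that every Wolfe step from a point of $\mathcal K$ satisfies*

$$\phi(t)\le\phi(0)-c_0\sigma^2. \tag{8}$$

*Every infinite run of Algorithm 1 in $\mathcal K$ satisfies $\liminf_k\|g_k\|=0$.*

**Proof** By Lemma 2, there are $\rho,C>0$ such that $\sigma\le C$ and $|\psi'|\le C$ on $[0,\rho]$ for all $x\in\mathcal K$ and unit $\xi$. If $t\le\rho$, then (3) gives $(1-c_2)\sigma\le\psi(t)-\psi(0)\le Ct$. If $t>\rho$, then $t>\rho\sigma/C$. In either case, (2) gives (8).

It follows that $\sum_k\sigma_k^2<\infty$. If $\|g_k\|\ge\epsilon>0$ for all $k$, then (4) gives $\sigma_k^2\ge\epsilon^2/(C_0(k+1))$, a contradiction. □

## 4 Existence of step lengths

### 4.1 Arbitrary objective functions

We begin with the criterion for a search curve to admit a step for every objective function.

**Theorem 1** *Fix $x$, a unit vector $\xi\in T_x\mathcal M$, and $0<c_1<c_2<1$. Suppose that $\gamma$ is an injective immersion of $[0,\infty)$ and that $\eta$ is defined and nonzero there. The following are equivalent.*

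1. *A Wolfe step exists for every smooth $f$ that is bounded below and has $\nabla f(x)=-\xi$.*
2. *A strong Wolfe step exists for every $C^1$ function $f$ that is bounded below and has $\sigma>0$.*
3. *We have $\nu\equiv0$ and $\displaystyle\int_0^t\frac{\mathrm ds}{\lambda(s)}\ge\frac{c_1}{c_2}\,t$ for all $t>0$.*

**Proof** Note that $\nu\equiv0$ implies $\lambda>0$. Assume statement 3. As long as $\psi<-c_2\sigma$ on $[0,t)$, we have

$$\phi(t)-\phi(0)=\int_0^t\frac{\psi(s)}{\lambda(s)}\,\mathrm ds\le-c_1\sigma t.$$

Since $f$ is bounded below, there is a first $t$ with $\psi(t)=-c_2\sigma$. This is a strong Wolfe step. Hence 3 implies 2, and clearly 2 implies 1.

Now suppose that statement 3 fails. We first find $t_1>0$ and a smooth vector field $G$ along $\gamma$ such that, with $F(t)=\int_0^t\langle G,\dot\gamma\rangle\,\mathrm ds$,

$$G(0)=-\xi,\qquad\langle G,\eta\rangle<-c_2\ \text{ on }[0,t_1],\qquad F(t_1)>-c_1t_1. \tag{9}$$

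If $\nu(t_1)\ne0$ for some $t_1$, let $\zeta$ be the component of $\dot\gamma$ orthogonal to $\eta$, and set $G=-\eta/\|\eta\|^2+K\zeta$. Then $\langle G,\eta\rangle=-1$, and the coefficient of $K$ in $F(t_1)$ is $\int_0^{t_1}\|\zeta\|^2>0$. Thus (9) holds for large $K$.

If $\nu\equiv0$, choose $t_1$ with $c_2\int_0^{t_1}\lambda^{-1}<c_1t_1$. Set $G=-h\eta/\|\eta\|^2$, where $h(t)=c_2+(1-c_2)e^{-Kt}$. Then $F(t_1)=-\int_0^{t_1}h/\lambda$, so (9) again holds for large $K$.

Cut $G$ off to zero in a sufficiently short interval after $t_1$. Then $F(t)>-c_1t$ for all $t\ge t_1$, and $F\ge-B$ for some $B\ge0$. Choose $t_2>t_1$ with $c_1t_2>B+1$.

The arc $\gamma([0,t_2])$ is embedded. Prolong it and $G$ slightly, and define $f(\exp_{\gamma(t)}n)=F(t)+\langle G(t),n\rangle$ for small $n\perp\dot\gamma(t)$. Multiplication by a cutoff gives a smooth function $f\ge-B-1$ on $\mathcal M$ with $f\circ\gamma=F$ and $\nabla f\circ\gamma=G$ on $[0,t_2]$. Condition (3) fails for $t\le t_1$, and (2) fails for all $t\ge t_1$. Hence statement 1 fails. □

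**Remark 1** On the unit circle, let both retractions be $(x+\xi)/\|x+\xi\|$. Then $\lambda(t)=1+t^2$, and statement 3 fails. Explicitly, take $f(y)=y_1-y_2$, $x=(1,0)$, and $\xi=-\nabla f(x)=(0,1)$. Then $\psi(t)=-(1+t)/\sqrt{1+t^2}\le-1$ for all $t\ge0$. Thus the additional hypotheses in [12, Proposition 2] cannot simply be removed.

### 4.2 Convergence below the critical exponent

In this subsection, $f$ is $C^2$, $x_*$ is a local minimizer, and $q\le p$ is a positive integer. Choose a small closed ball $U$ about $x_*$ on which $\Delta\le1$. Choose also $\rho,C>0$ such that, for $x\in U$, unit $\xi$, and $0\le t\le\rho$, we have $\Delta(\gamma(t))\ge0$ and

$$\|\dot\gamma(t)\|\le2,\quad|\lambda(t)-1|\le Ct,\quad\|\nu(t)\|\le Ct^q,\quad\|\nabla f(\gamma(t))\|\le C\Delta(\gamma(t))^{1/2}. \tag{10}$$

For the last inequality, let $L>0$ bound the Hessian near $x_*$. For $y$ near $x_*$,

$$0\le\Delta\big(\exp_y(-\nabla f(y)/L)\big)\le\Delta(y)-\|\nabla f(y)\|^2/(2L).$$

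The convergence theorem rests on the following lemma.

**Lemma 4** *There is $K>0$ such that $(0,\rho)$ contains an interval of strong Wolfe steps whenever $x\in U$, $\sigma>0$, and*

$$\sigma\ge K\Delta(x)^{\theta_q}. \tag{11}$$

**Proof** Let $c=(c_1+c_2)/2$ and $T=\Delta(x)/(c\sigma)$. By (10) and (11), $0<T\le1/(cK)$, so $T<\rho$ for large $K$. If $\phi'<-c\sigma$ throughout $[0,T]$, then $\Delta(\gamma(T))<0$, which is impossible. Hence there is a first $t_*\in(0,T]$ with $\phi'(t_*)=-c\sigma$. Condition (2) holds strictly at $t_*$.

From (7), (10), and $\Delta(\gamma(t_*))\le\Delta(x)$, we obtain

$$\frac{|\psi(t_*)+c\sigma|}{\sigma}\le Ct_*+\frac{C^2\Delta(x)^{1/2}t_*^q}{\sigma}. \tag{12}$$

Since $(q+1)\theta_q=q+\frac12$, the right-hand side is at most

$$CT+\frac{C^2\Delta(x)^{q+1/2}}{c^q\sigma^{q+1}}\le\frac{C}{cK}+\frac{C^2}{c^qK^{q+1}}.$$

Choose $K$ so that this is less than $(c_2-c_1)/2$. Then $-c_2\sigma<\psi(t_*)<-c_1\sigma$, and continuity gives the interval. □

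**Theorem 2** *Let $f$ be $C^2$ with Łojasiewicz exponent $\theta<\theta_p$ at a local minimizer $x_*$. Let $N<\infty$, and restrict the steps to $t_k\le\rho$ for a sufficiently small $\rho>0$. For every $x_0$ sufficiently close to $x_*$, both versions of Algorithm 1 are well-defined. The iterates reach or converge to a local minimizer with value $f(x_*)$. The values $\Delta(x_k)$ decrease linearly if $\theta=1/2$, and are $O(k^{-1/(2\theta-1)})$ if $\theta>1/2$. If $x_*$ is a global minimizer, the restriction on $t_k$ can be omitted.*

**Proof** Choose a finite $q\le p$ with $\theta<\theta_q$, and take $U$ small enough for (5) to hold. Write $\Delta_k=\Delta(x_k)$. Suppose that $x_0,\dots,x_k\in U$ have been generated and $g_k\ne0$. The values $\Delta_i$ decrease, so (4) and (5) give

$$\sigma_k\ge\mu\Delta_k^\theta,\qquad\mu=\kappa/\sqrt{C_0N}. \tag{13}$$

If $\Delta_0^{\theta_q-\theta}\le\mu/K$, then (11) holds and the next step exists.

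To keep the iterates in $U$, we use the standard Łojasiewicz length argument [1, 10]. By (2), (13), and concavity, any accepted step satisfies

$$t_k\le\frac{\Delta_k-\Delta_{k+1}}{c_1\mu\Delta_k^\theta}\le\frac{\Delta_k^{1-\theta}-\Delta_{k+1}^{1-\theta}}{c_1\mu(1-\theta)}. \tag{14}$$

As $\operatorname{dist}(x_k,x_{k+1})\le2t_k$, the total distance traveled is at most $2\Delta_0^{1-\theta}/(c_1\mu(1-\theta))$. For $x_0$ close to $x_*$, the iterates therefore stay in the concentric ball of half the radius. This completes the induction and shows that an infinite run converges.

Combining (8) and (13) gives $\Delta_{k+1}\le\Delta_k-c_0\mu^2\Delta_k^{2\theta}$. This is linear decrease when $\theta=1/2$. When $\theta>1/2$, convexity gives

$$\Delta_{k+1}^{1-2\theta}-\Delta_k^{1-2\theta}\ge(2\theta-1)c_0\mu^2,$$

which proves the stated rate. The limit is an interior point of $U$ with $\Delta=0$, so it is a local minimizer.

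If $x_*$ is a global minimizer, then $\Delta_{k+1}\ge0$ for every step. In that case (14) itself forces $t_k\le\rho$ for small $\Delta_0$. □

At a nondegenerate minimizer, restarts are unnecessary.

**Proposition 1** *Suppose that the Hessian of $f$ at $x_*$ is positive definite, and restrict the steps to a sufficiently small interval $(0,\rho]$. For every $x_0$ sufficiently close to $x_*$, Algorithm 1 with $N=\infty$ is well-defined and reaches or converges to $x_*$.*

**Proof** Shrink $U$ and $\rho$ so that $\phi''\ge\mu>0$ on $[0,\rho]$ for all $x\in U$ and unit $\xi$. We may also assume that $x_*$ is the only critical point and the only minimizer in the compact set $U'$ swept out by these arcs.

For $x$ near $x_*$ and any descent direction, the point $t_*$ in the proof of Lemma 4 exists and satisfies $t_*\le\sigma/\mu<\rho$. The right-hand side of (12), with $q=1$, is at most $(C\sigma+C^2\Delta(x)^{1/2})/\mu$. This tends to zero as $x\to x_*$, so strong Wolfe steps exist.

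The sublevel sets of $\Delta$ in $U'$ shrink to $x_*$. Hence the iterates remain in the region where steps exist. For an infinite run, Lemma 3 gives a subsequence converging to $x_*$, and monotonicity of $\Delta_k$ gives convergence of the whole sequence. □

### 4.3 Breakdown at the critical exponent

We now show that the inequality $\theta<\theta_p$ cannot be relaxed for any pair.

**Theorem 3** *Let $d=\dim\mathcal M\ge3$ and let the alignment order $p$ be finite. There are a bounded smooth function $f$ and a sequence of points with the following properties.*

1. *The function $f$ has a unique global minimizer $x_*$, with Łojasiewicz exponent $\theta_p$, and the sequence converges to $x_*$.*
2. *For any $0<c_1<c_2<1$, all but finitely many points of the sequence have a neighborhood in which $\nabla f\neq0$ and the steepest descent direction admits no Wolfe step.*

*From these starting points, Algorithm 1 fails in its first iteration, for every $N$ and every formula for $\beta_k$.*

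**Proof** Write $\nu=t^p\tilde\nu$. By Definition 1, there are $x_*$ and a unit $\xi_*\in T_{x_*}\mathcal M$ for which $\tilde\nu(0)\ne0$. This vector is orthogonal to $\xi_*$. Choose a local orthonormal frame $E_1,\dots,E_d$ with $E_1(x_*)=\xi_*$ and $\tilde\nu(0)=bE_3(x_*)$, where $b>0$.

Put $m=2p+2$, and let $x(v)$ be the integral curve of $E_2-mE_1$ with $x(0)=x_*$. We use the coordinates

$$(u,v,w,z)\longmapsto R^{\rm fw}_{x(v)}\Big(uE_1+bwE_3+\sum_{j=4}^dz_jE_j\Big). \tag{15}$$

At $x(v)$, the coordinate vectors are $E_1$, $E_2-mE_1$, $bE_3$, $E_4,\dots,E_d$. Thus (15) is a chart near $x_*$, and

$$\langle E_1,\cdot\rangle=\mathrm du-m\,\mathrm dv\quad\text{at }x(v). \tag{16}$$

Define

$$f=u^m-uv^{m-1}+v^m+\big(u^{p+1}-2mw\big)^2+\|z\|^2. \tag{17}$$

By Young's inequality, the first three terms sum to at least $(u^m+v^m)/m$. Hence $f$ is positive except at $x_*$. Extend it to $\mathcal M$ as $\chi f+1-\chi$, where $0\le\chi\le1$ is compactly supported in the chart and equals one near $x_*$.

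To verify (5), use $\tilde w=u^{p+1}-2mw$ in place of $w$, and consider the vector field

$$V=\tfrac1m(u\partial_u+v\partial_v)+\tfrac12(\tilde w\partial_{\tilde w}+z\cdot\partial_z).$$

Near $x_*$, we have $\mathrm df(V)=f$ and $\|V\|\le Cf^{1/m}$. Therefore $\|\nabla f\|\ge C^{-1}f^{1-1/m}$, and $1-1/m=\theta_p$.

Return to the coordinates (15), and start at $x(v)$ with small $v>0$. There $\mathrm df=-v^{m-1}(\mathrm du-m\,\mathrm dv)$. By (16), the unit steepest descent direction is $E_1$, and $\sigma=v^{m-1}$. The search curve is exactly $\gamma(t)=(t,v,0,0)$ for small $t$. Since $f\ge0$ on $\mathcal M$ and $f(x(v))=v^m$, condition (2) forces

$$t\le v/c_1. \tag{18}$$

On this range, the differential of $f$ at $\gamma(t)$ is

$$\mathrm df=(2mt^{m-1}-v^{m-1})\,\mathrm du+O(v^{m-1})\,\mathrm dv-4mt^{p+1}\,\mathrm dw.$$

Moreover, $\lambda=1+O(v)$, $\tilde\nu$ is bounded, and $\mathrm dw(\tilde\nu)=1+O(v)$. Since $2p+1=m-1$, identity (7) yields

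$$\psi(t)=(2mt^{m-1}-v^{m-1})-4mt^{m-1}+O(v^m)\le-\sigma+O(v^m).$$

For small $v$, we conclude that $\psi<-c_2\sigma$ throughout $[0,v/c_1]$. Thus no Wolfe step exists.

The bound $f(x)/(c_1\sigma)$ in (18) and the function $\psi/\sigma$ depend continuously on the starting point, so the failure persists in a neighborhood of $x(v)$. The points $x(1/j)$, for large $j$, form the required sequence. □

**Remark 2** Apart from (6), Sections 3 and 4 use only that $\eta$ is smooth and $\eta(0)=\xi$. Theorems 1–3 therefore also hold for $\eta(t)=\mathcal T_{t\xi}(\xi)$, where $\mathcal T$ is any vector transport associated with $R^{\rm fw}$. This addresses the existence issue raised in [9].

## 5 Practical inverse retractions

Table 1 summarizes the orders computed in this section. The first three rows are the pairs used to implement Algorithm 1 on the Stiefel manifold in [12].

**Table 1:** Alignment orders and critical exponents

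| Manifold | Forward retraction | Inverse retraction | $p$ | $\theta_p$ |
|---|---|---|---|---|
| Stiefel | QR | orthographic | 1 | 3/4 |
| Stiefel | QR | Cayley | 1 | 3/4 |
| Stiefel | QR | QR | 2 | 5/6 |
| Fixed-rank | orthographic or projective | orthographic | 2 | 5/6 |
| Orthogonal group | Cayley | orthographic | ∞ | 1 |

### 5.1 The inverse orthographic retraction

Let $\mathcal M$ be a submanifold of a Euclidean space. The inverse orthographic retraction is $(R_y^{\rm bw})^{-1}(x)=P_y(x-y)$, and it has $a^{\rm bw}=0$ [3, 12].

To construct a forward partner for it, we use a linearization theorem of Bursztyn, Lima, and Meinrenken [4, Proposition 2.7]. Let a complete vector field $V$ vanish on a submanifold, and suppose that its linearization on the normal bundle is the Euler field, the generator of the dilations $\xi\mapsto e^s\xi$. Then there is a unique tubular neighborhood embedding of the whole normal bundle that carries the Euler field to $V$. Such an embedding is required to induce the identity on the submanifold and on its normal bundle.

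**Theorem 4** *Let $\mathcal M$ be an embedded submanifold that is closed as a subset of a Euclidean space. There is a unique retraction $R^\star:T\mathcal M\to\mathcal M$ whose curves $\gamma(t)=R_x^\star(t\xi)$ satisfy*

$$t\dot\gamma(t)=P_{\gamma(t)}(\gamma(t)-x). \tag{19}$$

*Each $R_x^\star$ is a diffeomorphism onto an open subset of $\mathcal M$. Use $R^\star$ with the inverse orthographic retraction, and let $f$ be $C^2$ with $\{f\le f(x_0)\}$ compact. Then, for every $N\le\infty$, Algorithm 1 is well-defined and $s_k=1$ for all $k$. It either stops at a critical point or satisfies $\liminf_k\|g_k\|=0$.*

**Proof** Consider $V(x,y)=(0,P_y(y-x))$ on $\mathcal M\times\mathcal M$. This field is complete because $\|V\|\le\|y-x\|$ and $\mathcal M$ is closed. It vanishes on the diagonal. Identify the normal bundle of the diagonal with $T\mathcal M$ through the second factor. The derivative of $P_y(y-x)$ in $y$ at $y=x$ is the identity, so the cited theorem applies.

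The flow of $V$ preserves the first factor. The embedding therefore has the form $(x,\xi)\mapsto(x,R_x^\star(\xi))$, where $R^\star$ is a retraction satisfying (19). Conversely, any retraction satisfying (19) intertwines dilations with the flow of $V$. Scaling toward the zero section shows that it defines an injective local diffeomorphism $T\mathcal M\to\mathcal M\times\mathcal M$, so uniqueness follows as well.

Equation (19) says that $\eta=\dot\gamma$. Strong Wolfe steps thus exist by Theorem 1. For unit $\xi$, put $D(t)=\|\gamma(t)-x\|$. Then $tD'\le\|t\dot\gamma\|\le D$, so $D(t)/t$ is nonincreasing from its initial value $1$. Hence $\|\eta(t)\|\le D(t)/t\le1$, which gives $s_k=1$. Lemma 3 completes the proof. □

On the unit sphere, $R^\star$ is the stereographic retraction. Indeed, the angle $\vartheta(t)=2\arctan(t/2)$ satisfies $t\vartheta'=\sin\vartheta$.

On the orthogonal group, $R^\star$ is the Cayley retraction. For skew-symmetric $A$, let $Q(t)=(I-\frac t2A)^{-1}(I+\frac t2A)$ and $Y=XQ$. Then

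$$t\dot Y=tYA\big(I-\tfrac{t^2}4A^2\big)^{-1}=\tfrac12Y(Q-Q^\top)=P_Y(Y-X).$$

For other forward retractions, we need one more term in (6). Define $S(\xi)\in T_x\mathcal M$ by $\langle S(\xi),\zeta\rangle=\langle\mathrm{II}(\xi,\xi),\mathrm{II}(\xi,\zeta)\rangle$ for all $\zeta\in T_x\mathcal M$. Recall that the projective retraction maps $\xi$ to the point of $\mathcal M$ nearest to $x+\xi$.

**Lemma 5** *If $R^{\rm bw}$ is orthographic and $a^{\rm fw}=0$, then*

$$\eta(t)-\dot\gamma(t)=-t^2\Big(\tfrac12S(\xi)+\tfrac13P_x\gamma'''(0)\Big)+O(t^3). \tag{20}$$

*The leading term is $-\frac12t^2S(\xi)$ for the orthographic forward retraction and $\frac12t^2S(\xi)$ for the projective one.*

**Proof** Taylor expansion gives

$$\eta-\dot\gamma=P_{\gamma(t)}\big(-\tfrac t2\gamma''(0)-\tfrac{t^2}3\gamma'''(0)\big)+O(t^3).$$

Here $\gamma''(0)=\mathrm{II}(\xi,\xi)$. The Weingarten equation gives $P_{\gamma(t)}\gamma''(0)=tS(\xi)+O(t^2)$, and (20) follows.

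Both named retractions have $a^{\rm fw}=0$ [3]. For the orthographic retraction, $P_x(\gamma(t)-x)=t\xi$, so $P_x\gamma'''(0)=0$. For the projective retraction, the cubic term of $P_{\gamma(t)}(\gamma(t)-x-t\xi)=0$ gives $P_x\gamma'''(0)=-3S(\xi)$. □

**Remark 3** Projecting $x+\xi+\frac14S(\xi)$ onto $\mathcal M$ gives a forward retraction with $P_x\gamma'''(0)=-\frac32S(\xi)$. By (20), it has $p\ge3$, so its critical exponent is at least $7/8$. On the Stiefel manifold, this is the polar factor of $X+\xi+\frac14P_X(\xi\xi^\top\xi)$.

### 5.2 Inverse retractions on the Stiefel manifold

Let $\mathrm{St}(n,r)=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\}$, where $2\le r\le n$ and $n\ge3$. The QR retraction is the Q-factor of $X+\xi$, normalized so that the R-factor has positive diagonal. The Cayley retraction [11] is $(I-\frac12W_\xi)^{-1}(I+\frac12W_\xi)X$, where $W_\xi=Z-Z^\top$ and $Z=(I-\frac12XX^\top)\xi X^\top$. Put

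$$X_*=[e_1,\dots,e_r],\qquad W=e_3(e_1+e_2)^\top-(e_1+e_2)e_3^\top .$$

**Proposition 2** *With the QR forward retraction, the inverse orthographic and inverse Cayley retractions have $p=1$. The inverse QR retraction has $p=2$.*

**Proof** Take $\xi=WX_*$, whose normalization does not affect the order. Let $b_1=\sqrt{1+t^2}$ and $b_2=\sqrt{1+2t^2}$. Gram–Schmidt orthogonalization gives $\gamma(t)=\operatorname{diag}(Q(t),I_{n-3})X_*$, where $Q$ has columns

$$\frac{(1,0,t)^\top}{b_1},\qquad\frac{(-t^2,1+t^2,t)^\top}{b_1b_2},\qquad\frac{(-t,-t,1)^\top}{b_2}.$$

Represent a skew-symmetric $3\times3$ matrix by its entries in positions $(2,1)$, $(3,1)$, and $(3,2)$. Then

$$\Omega:=Q^\top\dot Q=\Big(\frac t{b_1^2b_2},\ \frac1{b_1b_2},\ \frac1{b_1b_2^2}\Big).$$

It follows that $\gamma''(0)=W^2X_*+(e_2e_1^\top-e_1e_2^\top)X_*$. The first term is $X_*$ times a symmetric matrix, so it is normal. The second term is therefore $a^{\rm fw}(\xi)$, and it is nonzero and orthogonal to $\xi$.

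Since $W_\xi=W$, the Cayley curve has second derivative $W^2X_*$. Thus $a^{\rm bw}(\xi)=0$ for both the Cayley and the orthographic retraction. By (6), $p=1$ in both cases.

For the inverse QR retraction, (6) gives $p\ge2$. Let $H=(t/b_2,\,b_1/b_2,\,b_1)$. Direct multiplication shows that $Q(I-tH)$ is upper triangular, with positive diagonal for small $t$. Hence $\eta(t)=\operatorname{diag}(QH,0)X_*$. Finally,

$$H-b_1^2\Omega=(0,\,0,\,2b_1t^2/b_2^2),\qquad\Omega(0)=(0,1,1).$$

The component of $\eta$ orthogonal to $\dot\gamma$ therefore has order exactly two. □

The Brockett cost function has Łojasiewicz exponent $1/2$ at its critical points [6], so Theorem 2 applies at its local minimizers for every pair. Other quadratic objectives distinguish between the pairs.

**Proposition 3** *For every $c_2\in(0,1)$, there is an affine map $\mathcal A$ such that $f(X)=\|\mathcal A(X)\|^2$ vanishes on $\mathrm{St}(n,r)$ only at $X_*$ and has Łojasiewicz exponent $3/4$ there. For every $c_1\in(0,c_2)$, the QR retraction with the inverse orthographic or inverse Cayley retraction admits no Wolfe step in the steepest descent direction at some points arbitrarily close to $X_*$.*

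**Proof** Let $\xi_*=WX_*/\|WX_*\|$ and $A=a^{\rm fw}(\xi_*)$. We have seen that $A\neq0$, $A\perp\xi_*$, and $a^{\rm bw}(\xi_*)=0$. Choose $\omega>1$ with $\omega^2/(1+\omega)^2>c_2$, and put $K=2\omega^2+2$. Define the affine functions

$$u=\langle\xi_*,X-X_*\rangle,\qquad\ell=2r-2\langle X_*,X\rangle,\qquad h=(1-K)\ell+2K\frac{\langle A,X-X_*\rangle}{\|A\|^2}.$$

Let $z$ be the orthogonal projection of $X-X_*$ onto the orthogonal complement of $\operatorname{span}\{\xi_*,A\}$ in $T_{X_*}\mathrm{St}(n,r)$. Set

$$f=\ell^2+h^2+\|z\|^2.$$

On the manifold, $\ell=\|X-X_*\|^2$, so $X_*$ is the only zero of $f$.

The functions $(u,h,z)$ are coordinates near $X_*$. With $\varrho=(u^4+h^2+\|z\|^2)^{1/4}$, we have $\ell=u^2+O(\varrho^3)$. For $V=\frac14u\partial_u+\frac12(h\partial_h+z\cdot\partial_z)$, both $f$ and $\mathrm df(V)$ equal $\varrho^4+O(\varrho^5)$, while $\|V\|=O(\varrho)$. This proves (5) with $\theta=3/4$.

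We next select the starting points. In orthonormal components $z_j$ of $z$,

$$\nabla f=2h\nabla h+2\sum_jz_j\nabla z_j+O(\|X-X_*\|^3).$$

Consider the equations $\mathrm dh(\nabla f)=0$ and $\mathrm dz(\nabla f)=0$. Their Jacobian in $(h,z)$ at $X_*$ is twice a nonsingular Gram matrix. By the implicit function theorem, they have a solution $X(v)$ with $u=-v$ and $(h,z)=O(v^3)$.

At $X(v)$, for small $v>0$, the gradient is parallel to $\partial_u$. The unit steepest descent direction is $\xi_*+O(v)$, and

$$f=v^4+O(v^5),\qquad\sigma=4v^3+O(v^4).$$

Thus (2) forces $t\le v/c_1$. All estimates below are uniform on this range.

Along $R^{\rm fw}_{X_*}(t\xi_*)$, the second derivatives of $\ell,h,z$ at $t=0$ are $2,2,0$. Along the search curve from $X(v)$, they differ from these values by $O(v)$, and the initial derivatives of $h$ and $z$ vanish. Consequently,

$$\ell=(t-v)^2+O(v^3),\qquad h=t^2+O(v^3),\qquad z=O(v^3),$$

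and their derivatives are $2(t-v)$, $2t$, and $0$, up to $O(v^2)$.

By (6), $\eta=\dot\gamma-\frac t2A+O(v^2)$. Hence, up to $O(v^2)$,

$$\mathrm d\ell(\eta)=2(t-v),\qquad\mathrm dh(\eta)=(2-K)t,\qquad\mathrm dz(\eta)=0.$$

With $\tau=t/v$, we obtain

$$\psi(t)/\sigma=(\tau-1)^3-\omega^2\tau^3+O(v).$$

On $\tau\ge0$, the cubic attains its maximum at $\tau=1/(1+\omega)$, where it equals $-\omega^2/(1+\omega)^2<-c_2$. For small $v$, every step satisfying (2) therefore violates (3). □

For the value $c_2=0.75$ used on the Stiefel manifold in [12], one may take $K=100$. Since $3/4<5/6$, Theorem 2 guarantees that the restarted method with the inverse QR retraction solves this same problem from all sufficiently close starting points.

### 5.3 Inverse retraction on the fixed-rank manifold

**Proposition 4** *On the manifold of $m\times n$ matrices of rank $r$, where $1\le r<\min\{m,n\}$, the orthographic and projective forward retractions both have alignment order $2$ with the inverse orthographic retraction.*

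**Proof** By Lemma 5, it suffices to find $\xi$ such that $S(\xi)$ is not parallel to $\xi$. Since $4S(\xi)$ is the gradient of $\xi\mapsto\|\mathrm{II}(\xi,\xi)\|^2$, it is enough that this function be nonconstant on the unit sphere of a tangent space.

The manifold contains the ray through each of its points $X$, so $\mathrm{II}(X,X)=0$. Let $(s,u_1,v_1)$ be a singular triple of $X$ with $s>0$, and choose unit vectors $u,v$ with $X^\top u=0$ and $Xv=0$. For $\xi=uv_1^\top+u_1v^\top$, the curve $X+t\xi+t^2s^{-1}uv^\top$ has rank $r$. Its acceleration $2s^{-1}uv^\top$ is normal and nonzero. Hence $\mathrm{II}(\xi,\xi)\ne0$. □

## 6 Conclusions

The freedom to choose the forward and backward retractions independently has a precise cost. In dimension at least three, a pair of finite alignment order $p$ gives a locally well-defined restarted CG method for all objectives with Łojasiewicz exponent $\theta$ if and only if $\theta<(2p+1)/(2p+2)$. Existence for arbitrary objectives requires exact tangency. On closed submanifolds, the inverse orthographic retraction achieves this with a canonical forward retraction, which is the Cayley transform on the orthogonal group.

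Two questions remain. Our positive result without restarts covers nondegenerate minimizers, and we do not know whether it extends to all $\theta<\theta_p$. We have also shown that breakdown occurs on open sets of starting points, but have not estimated how often practical runs enter those sets.
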